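# Coheterogeneity Inference in Mendelian Randomization with Exponentially Many Instruments and under the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coheterogeneity measures how closely the pleiotropic effects of genetic instruments are aligned across two outcomes. The existing central limit theory requires $K=o(s^2)$, where $K$ is the number of instruments and $s$ is their strength on the $z$-score scale, and it assumes negligible selection bias. We construct an estimator of the same parameter with the same asymptotic variance. It is asymptotically normal for $K=o(s^4)$ under the original four-moment assumption, and for $K\le\exp\{(s-2)^2\}$ under normal errors. Lower bounds show that the orders $K\asymp s^4$ and $\log K\asymp s^2$ cannot be improved by any estimator. We then let the instruments be selected by genome-wide significance in the same data, with no lower bound on the strength of any individual variant. A second estimator gives asymptotically exact confidence intervals in this setting. When no variant greatly exceeds the threshold, its rate is minimax up to a power of an iterated logarithm.

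**Key Words:** Bias correction; Coheterogeneity; Mendelian randomization; Minimax lower bounds; Weak instruments; Winner's curse.

## 1 Introduction

Genome-wide association studies (GWAS) supply Mendelian randomization (MR) with hundreds or thousands of instruments per exposure. Many are invalid, and related outcomes tend to share their invalid instruments. Chattopadhyay and Chatterjee (2026), hereafter CC, exploit this by analysing a primary outcome jointly with an auxiliary one. They choose the auxiliary outcome by its coheterogeneity with the primary one, a precision-weighted correlation of pleiotropic effects. Their main theorem gives consistency, asymptotic normality and a variance estimator for a moment estimator of this parameter.

That theorem assumes exposure effects bounded away from zero and $K=o(N)$ instruments, where $N$ is the sample size. If $s$ is the smallest absolute mean $z$-score of an instrument, this says $K=o(s^2)$. For instruments of comparable strength, their weak-instrument extension (Lemma S1) again needs $K=o(s^2)$ for normality, and it needs $K=o(s^4)$ for consistency. At the usual significance threshold $s^2$ is only about 30. Both results also assume vanishing post-selection bias, although the $z$-score of a variant whose mean is at the threshold is biased by about $\sqrt{2/\pi}$.

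For the causal effect, weak-instrument bias is removed by Ye et al. (2021). The winner's curse is removed by Ma et al. (2023) and Liu et al. (2026), who randomize the selection. These methods correct quadratic functions of the effects. The coheterogeneity weights depend on the unknown effects and are singular at the origin, and randomization changes the instrument set. General bias reduction for functionals of many means is studied by Collier and Comminges (2019), Koltchinskii and Zhilova (2021) and Zhou et al. (2021), for targets that do not depend on a selection step. Data-dependent sums are the subject of Robbins (1988) and Zhang (2005). We know of no later work that relaxes the conditions of CC.

In this article, we first write coheterogeneity as a partial correlation of an additive matrix functional and estimate each summand with exponentially small bias. This extends the three conclusions of CC to far larger instrument sets. We next adapt the construction to ordinary thresholding in the same GWAS. Finally, we prove lower bounds for both settings. The construction builds on the unbiased estimator of a reciprocal normal mean (Voinov and Nikulin, 1993; Andrews and Armstrong, 2017), on imaginary noise (Stefanski, 1989) and on Stein's (1981) identity. The Gaussian lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011).

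## 2 Methods

### 2.1 Background Setup and Notations

For SNP $k$, let $\hat{\mathbf b}_k$ estimate the effects $\mathbf b_k=(\beta_{X,k},\beta_{Y_1,k},\beta_{Y_2,k})^\top$ on an exposure and two outcomes. As in the proofs of CC, its covariance $\Omega_k/N$ is known, and only the two outcome samples may overlap. Thus $\Omega_k=D_k\Sigma_kD_k$, where $D_k=\operatorname{diag}(d_{0,k},d_{1,k},d_{2,k})$, $\Sigma_k=\operatorname{diag}(1,R_k)$ and $R_k$ is a $2\times2$ correlation matrix. Put
$$Z_k=\sqrt N D_k^{-1}\hat{\mathbf b}_k,\qquad \mu_k=\sqrt ND_k^{-1}\mathbf b_k=(x_k,y_{1,k},y_{2,k})^\top ,$$
with coordinates numbered $0,1,2$. The Wald estimate of $r_{l,k}=\beta_{Y_l,k}/\beta_{X,k}$ has delta-method variance $\sigma_{l,k}^2=(d_{l,k}/d_{0,k})^2(x_k^2+y_{l,k}^2)/x_k^4$.

Give the $K$ instruments in the set $\mathcal K$ weights proportional to $h_k=1/(\sigma_{1,k}\sigma_{2,k})$. Let $\tau_l^2$ be the weighted variance of the $r_{l,k}$, and let $\rho$ be the weighted correlation of $r_{1,k}$ and $r_{2,k}$. The causal effects cancel on centring, so $\rho$ is the parameter $\rho_{CH}^{(N)}$ of CC.

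Define
$$Q(z)=\{(z_0^2+z_1^2)(z_0^2+z_2^2)\}^{-1/2},\qquad P(z)=z_0^2\,zz^\top,\qquad F=PQ,$$
with $F(z)=0$ when $z_0=0$. Let $L_kA=D_kAD_k/(d_{1,k}d_{2,k})$. Then $L_kF(\mu_k)=h_k(1,r_{1,k},r_{2,k})^\top(1,r_{1,k},r_{2,k})$. Hence $\rho=\Psi(\Gamma)$, where
$$\Gamma=\sum_{k\in\mathcal K}L_kF(\mu_k),\qquad 
\Psi(\Gamma)=\frac{\Gamma_{00}\Gamma_{12}-\Gamma_{01}\Gamma_{02}}{\{(\Gamma_{00}\Gamma_{11}-\Gamma_{01}^2)(\Gamma_{00}\Gamma_{22}-\Gamma_{02}^2)\}^{1/2}} .$$
We set $\Psi=0$ where it is undefined.

Matrices carry the Frobenius inner product and norm. For symmetric $A$ write $F_k^A=\langle A,L_kF\rangle$ and $P_k^A=\langle A,L_kP\rangle$. With $A=\nabla\Psi(\Gamma)$, the gradient of $\rho$ in $\mu_k$ is $a_k=\nabla F_k^A(\mu_k)$. Set
$$s=\min_{k\in\mathcal K}|x_k|,\qquad \mathcal I=\sum_{k\in\mathcal K}x_k^2,\qquad v^2=\sum_{k\in\mathcal K}a_k^\top\Sigma_ka_k .$$
Under normal errors, $v^2$ is the Cramér–Rao bound for $\rho$. We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail. Limits are taken as $N\to\infty$.

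### 2.2 A Debiased Measure of Coheterogeneity

Fix one SNP, with $Z\sim\mathcal N(\mu,\Sigma)$. We use two operators, which multiply an expectation by $P(\mu)$ and by $Q(\mu)$.

The operators $\mathcal D_if=z_if-(\Sigma\nabla f)_i$ commute. For smooth $f$ with polynomially growing derivatives and any polynomial $P_*$, Stein's identity gives
$$\mathbb E\,P_*(\mathcal D)f(Z)=P_*(\mu)\,\mathbb Ef(Z).\tag{1}$$

Next let $\Pi_1$ be the image of the measure $\pi^{-2}dt_1\,dt_2\,d\psi_1\,d\psi_2$ on $(0,\infty)^2\times(0,\pi)^2$ under
$$\zeta=(-t,iu_1,iu_2)^\top,\qquad t=t_1+t_2,\qquad u_l=t_l\cos\psi_l ,$$
and let $\Pi_2=\Pi_1*\Pi_1$. For $x>0$ we have $\pi^{-1}\int_0^\pi(x-iy\cos\psi)^{-1}d\psi=(x^2+y^2)^{-1/2}$, so
$$Q(\mu)^j=\int e^{\zeta^\top\mu}\,\Pi_j(d\zeta),\qquad j=1,2.\tag{2}$$
Under $\Pi_j$, the coordinate $t$ has density $t^{2j-1}/(2j-1)!$, and $|u_1|+|u_2|\le t$. Therefore
$$0\le\zeta^\top\Sigma\zeta=t^2-u^\top Ru\le t^2\tag{3}$$
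for every outcome overlap. This inequality is what makes the method work: the factor $e^{-\zeta^\top\Sigma\zeta/2}$ that debiases $e^{\zeta^\top Z}$ never exceeds one.

For a cutoff $c>0$, define
$$\mathcal Q_{j,c}f(z)=\mathbf 1\{z_0\ge c\}\int f(z-\Sigma\zeta)\,e^{\zeta^\top z-\zeta^\top\Sigma\zeta/2}\,\Pi_j(d\zeta),$$
$$\mathcal U_{j,c}[P_*]f(z)=\{\mathcal Q_{j,c}P_*(\mathcal D)f\}(\operatorname{sgn}(z_0)z).$$
These operators preserve real functions, because $\Pi_j$ is symmetric in $u$. At SNP $k$ they are always computed with $\Sigma=\Sigma_k$. Our estimator applies them to the constant function $1$:
$$G=\mathcal U_{1,1}[P]1,\qquad \tilde\Gamma=\sum_{k\in\mathcal K}L_kG(Z_k),\qquad\tilde\rho=\Psi(\tilde\Gamma).$$
Let $\hat v^2$ be $v^2$ with $(\Gamma,\mu_k)$ replaced by $(\tilde\Gamma,Z_k)$, taking $\nabla F(z)=0$ when $z_0=0$.

**Theorem 1 (Consistency and asymptotic normality).** *Assume conditions (A1)–(A4) of Appendix A.2.*

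*(i)* **Consistency.** *$\tilde\rho-\rho\to_p0$, however fast $K$ grows.*

*Suppose in addition that one of the following holds:*

- *(M) $K=o(s^4)$;*
- *(G) $Z_k\sim\mathcal N(\mu_k,\Sigma_k)$ and $s\ge2+\sqrt{\log K}$.*

*(ii)* **Asymptotic normality.** *$(\tilde\rho-\rho)/v\to_d\mathcal N(0,1)$. Moreover $Nv^2/\sigma_N^2\to1$, where $\sigma_N^2/N$ is the variance in Theorem 1 of CC.*

*(iii)* **Variance estimation.** *$\hat v/v\to_p1$, so the coverage of $\tilde\rho\pm z_{1-\alpha/2}\hat v$ tends to $1-\alpha$.*

*Remark 1.* Conditions (C1)–(C6) of CC imply (A1)–(A4) and (M), so Theorem 1 covers their whole regime. For exposure effects bounded away from zero, it replaces $K=o(N)$ by $K=o(N^2)$.

*Remark 2.* Standardized effects of independent SNPs satisfy $\sum_k\beta_{X,k}^2\le1$, so the natural scaling is $s^2\asymp N/K$. The condition $K=o(s^2)$ then means $K=o(N^{1/2})$. Condition (M) allows $K=o(N^{2/3})$, and (G) allows $K$ up to a small multiple of $N/\log N$.

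### 2.3 Instruments Selected in the Same GWAS

Now take $M$ independent candidate SNPs. Put $S_m=\mathbf 1\{|Z_{0,m}|>\lambda\}$ and $\mathcal K=\{m:S_m=1\}$. The target is still $\rho=\Psi(\Gamma)$ for the selected set. Write $\bar K=\mathbb EK$ and $\bar\Gamma=\mathbb E\Gamma$.

Following the principle of Robbins (1988), we seek a statistic whose mean is that of $S_mF(\mu_m)$. Since $S_m$ cannot be differentiated, we replace it by a smooth function with almost the same mean. Let $\kappa$ be the kernel with Fourier transform
$$\hat\kappa(w)=1-\tanh^{2n}\{w/(6\lambda)\},\qquad n=\lceil\lambda^2\rceil .$$
This is an iterated twicing kernel (Stuetzle and Mittal, 1979). Define
$$\tilde S(z)=\int_{-\infty}^{z_0-\lambda}\kappa,\qquad G_\lambda=\mathcal U_{1,\lambda/2}[P]\tilde S,\qquad \tilde\Gamma_\lambda=\sum_{m=1}^ML_mG_\lambda(Z_m),\qquad\tilde\rho_\lambda=\Psi(\tilde\Gamma_\lambda).$$

For the variance, let $G_m^A=\langle A,L_mG_\lambda\rangle$. Let $\chi(z)=\chi_0\{e^\lambda(z_0-\lambda)\}$, where $\chi_0$ is a fixed smooth monotone function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
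$$V(A)=\sum_m\mathbb E\{G_m^A(Z_m)-S_mF_m^A(\mu_m)\}^2,$$
$$\hat V(A)=\sum_m\Big\{(G_m^A)^2-2\,\mathcal U_{1,\lambda/2}[P_m^A](\chi G_m^A)+\mathcal U_{2,\lambda/2}[(P_m^A)^2]\chi\Big\}(Z_m).$$
Finally put $v_\lambda^2=V(\nabla\Psi(\bar\Gamma))$ and $\hat v_\lambda^2=[\hat V(\nabla\Psi(\tilde\Gamma_\lambda))]_+$.

**Theorem 2 (Inference under the winner's curse).** *Assume conditions (B1)–(B4) of Appendix A.3.*

*(i)* **Rate.** *$\lambda^{-C}\le\bar Kv_\lambda^2\le\lambda^C$ for a constant $C$, so $v_\lambda\to0$. If also (B5) holds, then $v_\lambda\le C(\log\lambda)^4/\sqrt{\bar K}$.*

*(ii)* **Asymptotic normality.** *$(\tilde\rho_\lambda-\rho)/v_\lambda\to_d\mathcal N(0,1)$.*

*(iii)* **Variance estimation.** *$\hat v_\lambda/v_\lambda\to_p1$, so the coverage of $\tilde\rho_\lambda\pm z_{1-\alpha/2}\hat v_\lambda$ tends to $1-\alpha$.*

*Remark 3.* For a Bonferroni threshold, $\lambda^2\sim2\log M$, and the only lower bound on strength is that $\bar K$ exceed some positive power of $M$. Null SNPs are allowed. So are architectures in which almost every selected $z$-score overstates its mean by a constant factor. Coverage is over the joint law of the data and the selected set.

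### 2.4 Lower Bounds

Let $\Theta$ consist of the configurations with $\Omega_k=I$, $s\le x_k\le3s$, $|y_{l,k}|\le s$, $\tau_l\ge1/4$ and $|\rho|\le1/2$. Conditions (A2)–(A4) hold on $\Theta$, and $v\asymp1/(s\sqrt K)$ there. Call an error of size $\epsilon_N$ *unavoidable* over a model if
$$\liminf_N\ \inf_T\ \sup\ \Pr(|T-\rho|\ge\epsilon_N)\ge1/2,$$
where the infimum is over all estimators and the supremum is over the model.

**Theorem 3 (Optimality).** *In (i) and (ii), let $K,s\to\infty$ and let the $Z_k$ be independent.*

*(i)* **Four moments.** *Suppose the errors have unknown laws with mean zero, covariance $I$ and $\mathbb E\|Z_k-\mu_k\|^4\le16$. If $K/s^4\to\infty$, an error $c_0s^{-3}$ is unavoidable over $\Theta$ for some $c_0>0$.*

*(ii)* **Normal errors.** *For each $\epsilon\in(0,1/2)$ there is $c_0>0$ such that, if $s^2\le c_0\log K$, an error $K^{-\epsilon}$ is unavoidable over $\Theta$.*

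*(iii)* **Selection.** *Let $\lambda\to\infty$ and $2M\bar\Phi(\lambda)=0.05$. For some $c_0>0$, an error $c_0/\sqrt{\bar K}$ is unavoidable under (B1)–(B5) with $B=2$ and $\gamma=1/4$.*

In (i) and (ii) the unavoidable error is of larger order than $v$, so the orders in (M) and (G) are sharp. By (iii), the rate of Theorem 2 under (B5) is minimax up to a factor $(\log\log M)^4$.

## 3 Discussion

The restriction $K=o(s^2)$ is not intrinsic to coheterogeneity. The true boundary for estimation at rate $v$ is $K\asymp s^4$ under four moments and $\log K\asymp s^2$ under normality. The winner's curse can be removed without randomization, a third sample or a model for the effect sizes.

The results have limitations. They assume independent SNPs, known sampling covariances and no overlap between the exposure and outcome samples. Theorem 2 assumes normal errors and polylogarithmically bounded mean $z$-scores. It also uses the unselected SNPs with $|Z_{0,m}|\ge\lambda/2$, and it does not give coverage conditional on $\mathcal K$. The best constant in the boundary $\log K\asymp s^2$ remains open. We report no simulations, and finite-sample accuracy, especially that of $\hat v_\lambda$, remains to be studied.

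## Appendix A Regularity conditions and proofs

The constants $C$ and $c_0$ are positive, do not depend on $N$ or the SNP, and may change between occurrences.

### A.1 Auxiliary lemmas

Let $\mathbb T_c=\{z\in\mathbb R\times\mathbb C^2:\max_l|\operatorname{Im}z_l|\le(z_0-c)_+\}$. Call $f$ *admissible* on $\mathbb T_c$ if it is continuous and of polynomial growth there and, for each $z_0$, is holomorphic in $(z_1,z_2)$ near the corresponding section.

**Lemma 1 (Multiplication by $Q^j$).** *For admissible $f$ and $Z\sim\mathcal N(\mu,\Sigma)$,*
$$\mathbb E\,\mathcal Q_{j,c}f(Z)=\mathbb E\Big[f(Z)\int_{t\le Z_0-c}e^{\zeta^\top\mu}\,\Pi_j(d\zeta)\Big].\tag{4}$$
*If $x\ge1$, then*
$$|\mathbb E\,\mathcal Q_{j,c}f(Z)-Q(\mu)^j\mathbb Ef(Z)|\le C\,\mathbb E\big[|f(Z)|(1+|Z_0|)^3e^{-x(Z_0-c)_+}\big].\tag{5}$$

*Proof.* For real $z$ with $z_0\ge c$, the point $z-\Sigma\zeta$ lies in $\mathbb T_c$, because $|(Ru)_l|\le t$. By (3), the exponential factor has modulus at most $e^{-tc}$. Fubini's theorem therefore lets us fix $\zeta$.

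Write $Y=(Z_1,Z_2)^\top=y+R^{1/2}W$ with $W$ standard normal. Shifting the contour of $W$ by $iR^{1/2}u$ gives
$$\mathbb E\big[f(z_0+t,Y-iRu)e^{iu^\top Y+u^\top Ru/2}\big]=e^{iu^\top y}\,\mathbb Ef(z_0+t,Y).$$
Also $e^{-tz_0-t^2/2}\phi(z_0-x)=e^{-tx}\phi(z_0+t-x)$. The contribution of $\zeta$ is thus $e^{\zeta^\top\mu}\mathbb E[f(Z)\mathbf 1\{Z_0\ge c+t\}]$. Integrating over $\zeta$ gives (4).

By (2), the inner integral in (4) differs from $Q(\mu)^j$ by at most $\int_{(Z_0-c)_+}^\infty t^{2j-1}e^{-tx}dt$. This gives (5). ∎

**Lemma 2 (Bias of $G$).** *Let $|x|\ge2$ and $|y_l|\le B|x|$.*

*(i) For all $e\in\mathbb R^3$, $\|G(\mu+e)-F(\mu)-\nabla F(\mu)e\|\le C(1+\|e\|^2)$.*

*(ii) If $\|\delta\|\le1$ and $\varepsilon$ has mean zero, covariance $\Sigma$ and $\mathbb E\|\varepsilon\|^4\le B$, then $\|\mathbb EG(\mu+\delta+\varepsilon)-F(\mu)\|\le C(|x|\|\delta\|+1/|x|)$.*

*(iii) If $Z\sim\mathcal N(\mu,\Sigma)$, then $\|\mathbb EG(Z)-F(\mu)\|\le Ce^{-(|x|-2)^2/2}$.*

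*Proof.* Both $F$ and $G$ are even, so take $x\ge2$. For $\theta\in[0,1]$ and $W\sim\mathcal N(0,\Sigma)$, put $H_\theta(z)=\mathbb EP(z+i\sqrt\theta W)$. Then $H_1=P(\mathcal D)1$, since both are the unique polynomial unbiased for $P(\mu)$. For $z_0\ge1$ let
$$G_\theta(z)=\int H_\theta(z-\theta\Sigma\zeta)\,e^{\zeta^\top z-\theta\zeta^\top\Sigma\zeta/2}\,\Pi_1(d\zeta),$$
so that $G_0=F$ and $G_1=G$. The integrand equals $\mathbb E[P(z+i\sqrt\theta W)e^{\zeta^\top(z+i\sqrt\theta W)}]$. Hence $\partial_\theta G_\theta=-\frac12\Delta G_\theta$, where $\Delta=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. The next bound justifies differentiation under the integral.

The polynomial $z\mapsto H_\theta(z-\theta\Sigma\zeta)$ has total degree four, degree at most two in $(z_1,z_2)$, and coefficients bounded by $C(1+t)^4$. Its derivatives of order $j$ are therefore at most $C(1+t)^4\|z\|^2z_0^{2-j}$. Each derivative of the exponential contributes a factor at most $t$. Also $\int_0^\infty t^{j+1}(1+t)^4e^{-tz_0}dt\le C_jz_0^{-2-j}$. Thus
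$$\|\partial^\alpha G_\theta(z)\|\le C_\alpha\|z\|^2z_0^{-|\alpha|},\qquad z_0\ge1.\tag{6}$$
Expanding in $\theta$ about $1$, we obtain at the point $\mu$
$$F=G+\tfrac12\Delta G+O(x^{-2}),\qquad F=G+O(1),\qquad\nabla F=\nabla G+O(1/x).\tag{7}$$

The Taylor remainders of $G(\mu+e)$ after orders one and two are at most $C\|e\|^2$ and $C\|e\|^3/x$. For $\|e\|\le x/2$ this follows from (6). For $\|e\|>x/2$ every term is $O(\|e\|^2)$, since $\|G(z)\|\le C\|z\|^2$ everywhere. With (7), the first remainder bound gives (i). Taking expectations in the second gives (ii).

For (iii), apply (5) to $f=H_1$, and use $\|G(Z)\|\le C\|Z\|^2$ on $\{Z_0\le-1\}$. Since $x(Z_0-1)_+\ge(x-1)(Z_0-1)$, the bias is at most
$$C\,\mathbb E\big[(1+\|Z\|)^7e^{-(x-1)(Z_0-1)}\big]\le Cx^7e^{-(x-1)^2/2}\le Ce^{-(x-2)^2/2}.\qquad∎$$

**Lemma 3 (Non-degeneracy).** *If $\tau_1\tau_2>0$, then $\det\Gamma=\Gamma_{00}^3\tau_1^2\tau_2^2(1-\rho^2)$ and $\|\nabla\Psi(\Gamma)\|\ge c_0/\|\Gamma\|$. If $D_k$ and $D_k^{-1}$ are bounded and $x\ne0$, then $\|\nabla F(\mu)\|\le C\|\mu\|$ and, for symmetric $A$,*
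$$\|A\,L_kF(\mu)\|\le C\|\mu\|^2|x|^{-1}\|\nabla F_k^A(\mu)\|.\tag{8}$$

*Proof.* The determinant formula follows by taking a Schur complement. The gradient bound follows from $\partial\Psi/\partial\Gamma_{12}\ge(\Gamma_{11}\Gamma_{22})^{-1/2}$.

Put $\omega=x^2Q(\mu)$, so that $F=\omega\mu\mu^\top$. Then $\omega\le C|x|/\|\mu\|$ and $\|\nabla\log\omega\|\le C/|x|$, which bound $\nabla F$. With $A'=L_kA$,
$$2\omega A'\mu=\nabla F_k^A-F_k^A\nabla\log\omega,\qquad 2F_k^A=\mu^\top\nabla F_k^A,$$
the latter by homogeneity. Since $A\,L_kF(\mu)=D_k^{-1}(\omega A'\mu)\mu^\top D_k$, (8) follows. ∎

### A.2 Regularity conditions and proof of Theorem 1

All statements in this subsection are conditional on $\mathcal K$, and $B$ is a fixed constant.

- **(A1)** *Errors.* $K,s\to\infty$ and $1/B\le d_{l,k}\le B$. We have $Z_k=\mu_k+\delta_k+\varepsilon_k$, where the $\delta_k$ are non-random with $\max_k\|\delta_k\|=o(K^{-1/2})$. The $\varepsilon_k$ are independent, with mean zero, covariance $\Sigma_k$ and $\mathbb E\|\varepsilon_k\|^4\le B$.
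- **(A2)** *Bounded ratios.* $|y_{l,k}|\le B|x_k|$.
- **(A3)** *Heterogeneity.* $\tau_1,\tau_2\ge1/B$.
- **(A4)** *Variance.* $\max_kx_k^2/\mathcal I\to0$ and $\liminf\mathcal Iv^2>0$.

*Step 1. Consistency.* By (A2), $\Gamma_{00}\asymp\|\Gamma\|\asymp\mathcal I$. By (A3) and homogeneity, the $j$th derivative of $\Psi$ is $O(\mathcal I^{-j})$ within distance $c_0\mathcal I$ of $\Gamma$. Lemma 2(i) gives $\mathbb E\|\tilde\Gamma-\Gamma\|\le C\sum_k|x_k|\le C\mathcal I/s$. This proves (i).

*Step 2. Linearisation.* Let $U_k=G(Z_k)-F(\mu_k)-\nabla F(\mu_k)\varepsilon_k$. By Lemma 2(i), its entries have bounded variance. Under (M), Lemma 2(ii) gives
$$\sum_k\|\mathbb EU_k\|\le C\sqrt{K\mathcal I}\max_k\|\delta_k\|+CK/s=o(\sqrt{\mathcal I}),$$
because $\mathcal I\ge Ks^2$. Under (G), Lemma 2(iii) bounds the same sum by $C\sqrt K$. In either case $\sum_kL_kU_k=o_p(\sqrt{\mathcal I})$, and so $\tilde\Gamma-\Gamma=O_p(\sqrt{\mathcal I})$. Taylor's theorem gives
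$$\tilde\rho-\rho=\sum_ka_k^\top\varepsilon_k+o_p(\mathcal I^{-1/2}).$$

*Step 3. Central limit theorem.* Since $\|a_k\|\le C|x_k|/\mathcal I$, (A4) gives $v^{-4}\sum_k\mathbb E(a_k^\top\varepsilon_k)^4\le C\max_kx_k^2/\mathcal I\to0$. Lyapunov's theorem applies.

*Step 4. Variance estimation.* We have $\|\nabla F(\mu_k+e)-\nabla F(\mu_k)\|\le C\|e\|$. This follows from (6) if $\|e\|\le|x_k|/2$, and from Lemma 3 otherwise. Also $\nabla\Psi(\tilde\Gamma)-\nabla\Psi(\Gamma)=O_p(\mathcal I^{-3/2})$. The triangle inequality now gives $|\hat v-v|=O_p(\mathcal I^{-1}+\sqrt K/\mathcal I)=o_p(v)$.

*Step 5. Comparison with CC.* Their statistic, evaluated at the true effects, is $\Psi(\Gamma-\sum_kE_k)$. Here $E_k$ is $h_k$ times the delta-method covariance of the two ratios, bordered by a zero row and column. It is homogeneous of degree zero in $\mu_k$, and (A2) gives $\|E_k\|\le C$ and $\|\nabla E_k\|\le C/|x_k|$. The gradient of their statistic in $\mu_k$ is therefore $a_k+O\{|x_k|/(s^2\mathcal I)\}$. Hence
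$$|\sigma_N/\sqrt N-v|\le Cs^{-2}\mathcal I^{-1/2},\tag{9}$$
which completes the proof. ∎

To verify Remark 1, note that the setting of CC has $d_{l,k}\asymp1$, $|x_k|\asymp\sqrt N$, $K=o(N)$ and $\max_k\|\delta_k\|=o(N^{-1/2})$. With their moment condition, this gives (A1), (M) and the first half of (A4). Their (C4) and (C5) are (A2) and (A3). Their (C6) states that $K\sigma_N^2$ has a positive limit. This gives the second half of (A4) by (9), whose proof did not use (A4).

The second half of (A4) also holds whenever $|\rho|$ is bounded away from one and the $\Sigma_k^{-1}$ are bounded, and in particular on $\Theta$. Indeed, Lemma 3 then gives $c_0\le\|\nabla\Psi(\Gamma)\,\Gamma\|\le C\sum_k|x_k|\|a_k\|\le C\sqrt{\mathcal I}\,v$.

### A.3 Regularity conditions and proof of Theorem 2

Fix $B\ge1$ and $\gamma\in(0,1]$. Let $\bar\tau_l$ and $\bar\rho$ be the heterogeneity and coheterogeneity parameters computed from $\bar\Gamma$.

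- **(B1)** *Errors.* The $Z_m\sim\mathcal N(\mu_m,\Sigma_m)$ are independent, and the eigenvalues of $\Omega_m$ lie in $[1/B,B]$.
- **(B2)** *Genome-wide significance.* $\lambda\to\infty$, $M\bar\Phi(\lambda)\le B$ and $\bar K\ge e^{\gamma\lambda^2}$.
- **(B3)** *Effect sizes.* $\max_m\|\mu_m\|\le\lambda^B$.
- **(B4)** *Non-degeneracy.* $\bar\tau_1^2\bar\tau_2^2(1-\bar\rho^2)\ge\lambda^{-B}$.
- **(B5)** *For the refined rate only.* $\max_m\|\mu_m\|\le B\lambda$ and $\bar\tau_l\ge1/B$.

Every statistic used is even in $Z_m$, so we may assume $x_m\ge0$. Put $p(x)=\Pr(|Z_0|>\lambda)$ and $p_m=p(x_m)$.

We use the hazard bound $\phi(u)\le(1+u_+)\bar\Phi(u)$. For $x,d\ge0$ it gives
$$\phi(\lambda-d-x)\le C\lambda\,p(x)\,e^{\lambda d-d^2/2}.\tag{10}$$
Given $Z_0>\lambda$, the overshoot $(Z_0-\max(x,\lambda))_+$ has bounded moments of every order. Consequently, for $x\ge0$, $\|\mu\|\le2\lambda^B$ and any fixed $r$,
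$$\mathbb E\big[(1+\|Z\|)^re^{-2\lambda(\lambda-Z_0)_+}\big]\le\lambda^Cp(x).\tag{11}$$

Say that $f$ has *size* $\Lambda$ if it is admissible on $\mathbb T_{\lambda/2}$ and satisfies there
$$|f(z)|\le\Lambda(1+\|z\|/\lambda)^8e^{-4\lambda(\lambda-z_0)_+}.$$

**Lemma 4 (Smoothed selection).** *Both $\tilde S$ and $P(\mathcal D)\tilde S$ have size $C(\lambda\log\lambda)^4$. For all $x$, $|\mathbb E\tilde S(Z)-\Pr(Z_0>\lambda)|\le e^{-2\lambda^2}$.*

*Proof.* If $|\operatorname{Im}\xi|\le\pi/4$, then $|\tanh\xi|\le1$ and $|1-\tanh^{2n}\xi|\le n|\cosh\xi|^{-2}\le4ne^{-2|\operatorname{Re}\xi|}$. So on the strip $|\operatorname{Im}w|\le4\lambda$,
$$|\hat\kappa(w)|\le\min\{2,\ 4ne^{-|\operatorname{Re}w|/(3\lambda)}\}.$$
Moving the inversion contour to the edges of the strip gives $|\kappa^{(j)}(u)|\le C_j(\lambda\log\lambda)^{j+1}e^{-4\lambda|u|}$. The size bounds follow, because $P(\mathcal D)\tilde S$ is a combination of terms $z^\alpha\partial_0^j\tilde S$ with $|\alpha|+j\le4$.

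Next, $\mathbb E\tilde S(Z)=(\kappa*\Phi)(x-\lambda)$. Fourier inversion gives
$$\|\kappa*\Phi-\Phi\|_\infty\le\frac1{2\pi}\int\frac{|w|^{2n-1}}{(6\lambda)^{2n}}e^{-w^2/2}dw\le\Big(\frac{2n}{36\lambda^2}\Big)^n\le9^{-n}\le e^{-2\lambda^2}.\qquad∎$$

**Lemma 5 (Moments and bias under selection).** *Let $f$ have size $\Lambda$, and let $\|\mu\|\le2\lambda^B$. The following hold uniformly in $c\in[\lambda/2,\lambda]$.*

*(i) For $r\in\{2,4\}$, $\ \mathbb E|\mathcal Q_{j,c}f(\operatorname{sgn}(Z_0)Z)|^r\le C\{\Lambda\lambda^{-2j}(1+\|\mu\|/\lambda)^8\}^rp(x)$.*

*(ii) If $x\ge1$, then $|\mathbb E\mathcal Q_{j,c}f(Z)-Q(\mu)^j\mathbb Ef(Z)|\le\Lambda\lambda^Ce^{-(\lambda-c)\min(x,\lambda)}p(x)$.*

*(iii) If $x\le1$, possibly negative, then $|\mathbb E\mathcal Q_{j,c}f(Z)|\le\Lambda\lambda^Cp(1)$.*

*Proof.* (i) Let $z$ be real with $z_0\ge\lambda/2$, and put $d=(\lambda-z_0)_+$. Then $tz_0+4\lambda(d-t)_+\ge dz_0+\lambda|t-d|/2$. Integrating over $t$ gives
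$$|\mathcal Q_{j,c}f(z)|\le C\Lambda\lambda^{-2j}(1+\|z\|/\lambda)^8(1+\lambda d)^3e^{-d(\lambda-d)}.$$
The region $|Z_0|>\lambda$ is handled by the overshoot bound. For $0\le d\le\lambda/2$, (10) shows that $e^{-2d(\lambda-d)}$ times the density of $|Z_0|$ at $\lambda-d$ is at most
$$C\lambda p(x)e^{-\lambda d+3d^2/2}\le C\lambda p(x)e^{-\lambda d/4}.$$
Its integral against $(1+\lambda d)^{12}$ is at most $Cp(x)$.

(ii) Use (5), (11) and the inequality $x(Z_0-c)_+\ge(\lambda-c)\min(x,\lambda)-\lambda(\lambda-Z_0)_+$.

(iii) Put $x_-=\max(-x,0)$. The inner integral in (4) is at most $Z_0^{2j}e^{x_-Z_0}\mathbf 1\{Z_0\ge c\}$. For $z_0\ge1$ we have $e^{x_-z_0}\phi(z_0-x)\le\phi(z_0-1)$. Now apply (11) with $x=1$. ∎

Suppose that $F_*=P_*Q^j$ satisfies $|F_*(\mu)|\le C\|\mu\|^{2j}$, that (1) applies to $f$, and that $f$ and $P_*(\mathcal D)f$ have size $\Lambda$. Apply Lemma 5(ii) and (iii) at $\mu$ and at $-\mu$, and use (11) to bound $\mathbb Ef$ when $x<1$. For $x\ge0$ this gives
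$$|\mathbb E\,\mathcal U_{j,\lambda/2}[P_*]f(Z)-F_*(\mu)\mathbb Ef(Z)|\le\Lambda\lambda^Cb(x),\qquad b(x)=p(1)+p(x)e^{-\lambda\min(x,\lambda)/2}.\tag{12}$$

*Step 1. Total bias.* Put $\eta=\gamma/4$. By (B2), $Me^{-\lambda^2/2}\le C\lambda$. Also $p(x)\le2e^{-(\lambda-x)_+^2/2}$. Hence
$$Mp(\eta\lambda)\le C\lambda e^{\eta\lambda^2}\le C\lambda\sqrt{\bar K}e^{-\eta\lambda^2}.\tag{13}$$
This controls all the terms $p(1)$ and all SNPs with $x_m\le\eta\lambda$.

For the other SNPs, $p_me^{-\lambda\min(x_m,\lambda)}\le2e^{-(1+\eta^2)\lambda^2/2}$. By Cauchy–Schwarz, their terms $p_me^{-\lambda\min(x_m,\lambda)/2}$ sum to at most $(C\lambda\bar Ke^{-\eta^2\lambda^2/2})^{1/2}$. Therefore
$$\sum_mb(x_m)\le\sqrt{\bar K}\,e^{-c_0\lambda^2}.\tag{14}$$

Let $\xi_m=L_m\{G_\lambda(Z_m)-S_mF(\mu_m)\}$, so that $\tilde\Gamma_\lambda-\Gamma=\sum_m\xi_m$. Lemma 4 gives $|\mathbb E\tilde S(Z_m)-p_m|\le2p(1)$. Combining this with (12), (14) and Lemma 5(i),
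$$\sum_m\|\mathbb E\xi_m\|\le\sqrt{\bar K}e^{-c_0\lambda^2},\qquad\mathbb E\|\xi_m\|^r\le\lambda^Cp_m\quad(r=2,4).\tag{15}$$

*Step 2. Linearisation.* By (13), the SNPs with $x_m\le\eta\lambda$ contribute $o(\bar K)$ to $\sum_mp_m$. Thus $\bar\Gamma_{00}\ge c_0\bar K\lambda^4/\max_m\|\mu_m\|^2$. By (B3), (B4) and the determinant formula, the eigenvalues of $\bar\Gamma/\bar K$ lie in $[\lambda^{-C},\lambda^C]$. So for $j\le2$, the $j$th derivative of $\Psi$ is at most $\lambda^C\bar K^{-j}$ within distance $\bar K^{3/4}$ of $\bar\Gamma$.

Both $\Gamma-\bar\Gamma$ and $\tilde\Gamma_\lambda-\bar\Gamma$ are $O_p(\lambda^C\sqrt{\bar K})$. With $\bar A=\nabla\Psi(\bar\Gamma)$, it follows that
$$\tilde\rho_\lambda-\rho=\sum_m\langle\bar A,\xi_m\rangle+O_p(\lambda^C/\bar K),\qquad v_\lambda^2\le\lambda^C/\bar K.\tag{16}$$

Under (B5), $\bar\Gamma_{00}\asymp\|\bar\Gamma\|\asymp\lambda^2\bar K$ and $\|\bar A\|\le C/(\lambda^2\bar K)$. Lemmas 4 and 5(i) give $\mathbb E\|\xi_m\|^2\le C\lambda^4(\log\lambda)^8p_m$. This proves the refined rate.

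*Step 3. Lower bound on the variance.* Let $A=\bar A/\|\bar A\|$. By Step 2,
$$\lambda^{-C}\bar K\le\|A\bar\Gamma\|\le\sum_mp_m\|A\,L_mF(\mu_m)\|,$$
and each norm in the sum is at most $\lambda^C$. By (8) and (13), there is therefore a constant $C_0$ such that
$$J=\{m:x_m>\eta\lambda,\ \|\nabla F_m^A(\mu_m)\|\ge\lambda^{-C_0}\}\quad\text{satisfies}\quad\sum_{m\in J}p_m\ge\lambda^{-C}\bar K.$$

Fix $m\in J$. By (6), the Hessian of $F_m^A$ is at most $\lambda^C$ within distance one of $\mu_m$. A short step along the gradient thus gives $\mu'$ with
$$\|\mu'-\mu_m\|\le1/\lambda,\qquad|F_m^A(\mu')-F_m^A(\mu_m)|\ge\lambda^{-C_1}.$$

Let $c=\lambda-C_2\log\lambda/\lambda$, $\mathcal E=\{Z_0\ge c\}$ and $p'=\Pr_{\mu'}(Z_0>\lambda)$. Then $\mathbf 1_{\mathcal E}G_m^A=\mathcal Q_{1,c}P_m^A(\mathcal D)\tilde S$. By (1) and Lemmas 4 and 5(ii),
$$\mathbb E_{\mu'}\big[\mathbf 1_{\mathcal E}\{G_m^A-S_mF_m^A(\mu_m)\}\big]=p'\big\{F_m^A(\mu')-F_m^A(\mu_m)+O(\lambda^{C-C_2\eta/2})\big\},$$
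where $C$ does not depend on $C_2$. For a large enough $C_2$, the modulus is at least $p'\lambda^{-C_1}/2$.

By Cauchy–Schwarz with the normal likelihood ratio, its square is at most $C\,\mathbb E\langle A,\xi_m\rangle^2\Pr_{2\mu'-\mu_m}(\mathcal E)$. The hazard bound gives $p'\ge c_0p_m$ and $\Pr_{2\mu'-\mu_m}(\mathcal E)\le\lambda^Cp_m$. Thus $\mathbb E\langle A,\xi_m\rangle^2\ge\lambda^{-C}p_m$.

Lemma 3 gives $\|\bar A\|\ge\lambda^{-C}/\bar K$. Summing over $J$, we get $v_\lambda^2\ge\lambda^{-C}/\bar K$. This completes (i).

*Step 4. Central limit theorem.* By (15) and Step 3, $\sum_m|\mathbb E\langle\bar A,\xi_m\rangle|=o(v_\lambda)$, and the fourth-moment Lyapunov ratio is at most $\lambda^C/\bar K\to0$. The remainder in (16) is $o_p(v_\lambda)$. This proves (ii).

*Step 5. Variance estimation.* Fix $A$ with $\|A\|\le1$. On $\mathbb T_{\lambda/2}\cap\{z_0\ge\lambda\}$, the exponential in the integral defining $G_m^A$ has modulus at most $e^{-t\lambda/2}$. The function $P(\mathcal D)\tilde S$ is a polynomial in $(z_1,z_2)$. So $G_m^A$ is holomorphic in $(z_1,z_2)$ there, and its derivatives up to order four are at most $\lambda^C(1+\|z\|/\lambda)^4$.

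It follows that $\chi G_m^A$, $P_m^A(\mathcal D)(\chi G_m^A)$, $\chi$ and $(P_m^A)^2(\mathcal D)\chi$ all have size $e^{C\lambda}$. By (12) and (14),
$$\mathbb E\hat V(A)=\sum_m\Big\{\mathbb E(G_m^A)^2-2F_m^A(\mu_m)\,\mathbb E(\chi G_m^A)+F_m^A(\mu_m)^2\,\mathbb E\chi\Big\}+O(\sqrt{\bar K}).$$

Replacing $\chi$ by $S_m$ turns the sum into $V(A)$. The two differ only when $Z_{0,m}<-\lambda$ or $\lambda<Z_{0,m}<\lambda+e^{-\lambda}$. By (B2) and the hazard bound, these probabilities sum to at most $B+C\lambda e^{-\lambda}\bar K$. By Cauchy–Schwarz, the replacement costs at most $\lambda^Ce^{-\lambda/2}\bar K$.

Lemma 5(i) gives $\operatorname{Var}\hat V(A)\le e^{C\lambda}\bar K$. Hence $\hat V(A)-V(A)=O_p(e^{-\lambda/3}\bar K)$. This holds uniformly over $\|A\|\le1$, because both are quadratic forms in six variables.

Finally, $\nabla\Psi(\tilde\Gamma_\lambda)-\bar A=O_p(\lambda^C\bar K^{-3/2})$ and $V(A)\le\lambda^C\bar K\|A\|^2$. So $\hat v_\lambda^2-v_\lambda^2=O_p(e^{-\lambda/4}/\bar K)=o_p(v_\lambda^2)$. ∎

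### A.4 Proof of Theorem 3

Let $q(t)=t^2/(1+t^2)$.

*Step 1. Reduction for (i) and (ii).* Split the SNPs into four groups whose sizes differ by at most one. In the first two groups, take $(y_1,y_2)=(s,s)$ and $(-s,-s)$ respectively, and draw the $x_k$ independently from a law $\nu$ on $[s,3s]$. In the other two, take $x_k=s$, with $(y_1,y_2)=(s,-s)$ and $(-s,s)$ respectively.

Let $\bar q$ be the average of $q(x_k/s)$ over the first two groups. Then $\Gamma_{0l}=O_p(s^2\sqrt K)$ for $l=1,2$, and
$$\Gamma_{11}=\Gamma_{22}=\tfrac12Ks^2(\bar q+\tfrac12)+O(s^2),\qquad\Gamma_{12}=\tfrac12Ks^2(\bar q-\tfrac12)+O(s^2).$$
Since $\Gamma_{11}\le\Gamma_{00}\le9\Gamma_{11}$,
$$\rho=\frac{\bar q-1/2}{\bar q+1/2}+O_p(1/K),$$
and the configuration lies in $\Theta$ with probability tending to one.

Now take two laws $\nu_0,\nu_1$, and put $g=|\int q(x/s)\,d(\nu_0-\nu_1)|$. Suppose that the total variation distance between the two marginal laws of the data tends to zero, and that $\operatorname{sd}(\bar q)+1/K=o(g)$ under both. An estimator accurate to a small multiple of $g$ would then distinguish the two laws. By the testing inequality, an error $c_0g$ is unavoidable.

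*Step 2. Four moments.* Let $U$ equal $2$ with probability $1/5$ and $-1/2$ otherwise, so its first three moments are $0$, $1$ and $3/2$. Let $U'$ be an independent copy. In the first two groups, use one of two specifications:

- $x_k$ is distributed as $2s+U$, and the exposure error as $-U'$;
- $x_k$ is distributed as $2s-U$, and the exposure error as $U'$.

All other errors are independent standard normal, so $\mathbb E\|Z_k-\mu_k\|^4\le16$. The two marginal laws of the data are identical. Since $q'''(2)\ne0$, Taylor's theorem gives $g\asymp s^{-3}$. Also $\operatorname{sd}(\bar q)\le C/(s\sqrt K)=o(s^{-3})$. This proves (i).

*Step 3. Normal errors.* Let $n=\lceil(\epsilon/4)\log K\rceil$ and $t_0\in[1,2]$. Put mass $2^{1-n}\binom nj$ at $s(t_0+j/n)$ for $0\le j\le n$, assigning even $j$ to $\nu_0$ and odd $j$ to $\nu_1$. These probability laws have equal moments of all orders below $n$.

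We have $q(t)=1-\operatorname{Im}\{1/(t-i)\}$ and
$$\sum_{j=0}^n\binom nj\frac{(-1)^j}{t_0+j/n-i}=\frac{n!\,n^{-n}}{\prod_{j=0}^n(t_0+j/n-i)}.$$
As $t_0$ crosses $[1,2]$, the argument of the right side changes by at least $n/10$. For large $n$ we can thus choose $t_0$ to make it purely imaginary. Then
$$g\ge2^{1-n}e^{-n}10^{-(n+1)/2}\ge20^{-n}\ge K^{-3\epsilon/4}/20,$$
while $\operatorname{sd}(\bar q)\le CK^{-1/2}$.

Centre both laws at $s(t_0+1/2)$, so that they are supported on $[-s/2,s/2]$. The Hermite expansion of the normal density and Cauchy–Schwarz give
$$\|\nu_0*\phi-\nu_1*\phi\|_1^2\le4\sum_{j\ge n}\frac{(s/2)^{2j}}{j!}\le4\sum_{j\ge n}\Big(\frac{ec_0}{\epsilon}\Big)^j\le8K^{-4},$$
provided that $s^2\le c_0\log K$ with $c_0$ small enough. The total variation distance for the full data is therefore $O(1/K)$. This proves (ii).

*Step 4. Selection.* Take $\Omega_m=I$ and draw the SNPs independently. Let $(y_{1,m},y_{2,m})$ be uniform on $\{\pm\lambda\}^2$. Independently, let $x_m\in\{\lambda/3,2\lambda/3\}$ with probabilities proportional to $1/p(x)$. Among the selected SNPs, the two values of $x_m$ are then equally likely.

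By Chebyshev's inequality, both $K$ and $\bar K$ equal $\{1+o_p(1)\}K_*$, where $K_*=2Mp(\lambda/3)=e^{\{5/18+o(1)\}\lambda^2}$. Likewise $\bar\rho\to_p0$ and $\bar\tau_l\ge3/2-o_p(1)$. So (B1)–(B5) hold with probability tending to one.

The random signs make the off-diagonal entries of $\Gamma$ of order $O_p(\lambda^2\sqrt K)$. With $q_*=\{q(1/3)+q(2/3)\}/2$, we obtain
$$\rho=\frac1{Kq_*}\sum_{m\in\mathcal K}\operatorname{sgn}(y_{1,m}y_{2,m})\,q(x_m/\lambda)+O_p(1/K).$$

Condition on all the $Z_m$ and $y_{l,m}$. The $x_m$ remain independent. If $Z_{0,m}=\lambda+u$ with $0<u<1/\lambda$, Mills' ratio shows that the posterior odds of $x_m=2\lambda/3$ are $\{1/2+o(1)\}e^{\lambda u/3}$. With probability tending to one, a fixed positive fraction of the selected SNPs lie in this window.

The displayed sum thus has bounded independent terms and conditional variance at least a constant times $K$. By the Berry–Esseen theorem, it falls in any interval of length $c_0\sqrt K$ with conditional probability at most $Cc_0+o_p(1)$. Taking $c_0$ small proves (iii). ∎
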